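# Newton's method for concave operators on Banach spaces ordered by a normal cone

Claude

*Autonomous unpublished manuscript*

## Abstract

Damm and Hinrichsen proved that Newton's method for a concave operator $f$ with resolvent positive derivatives converges from every stabilizing initial value. They assume a suitable solution of $f(x)\ge0$ and an ordering cone that is both solid and regular. We extend this theorem to closed normal cones. On regular cones, solidity and differentiability can be dropped if singular Newton equations are solved by their least positive solution. If the derivatives are locally bounded, and stable along the iteration, we characterize norm convergence without regularity. On reproducing cones, strict feasibility and locally bounded derivatives yield a stabilizing solution. If the derivatives also stay bounded along the iteration, the error decays at a dimension-free linear rate that is optimal up to a logarithmic factor.

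## 1 Introduction

In an ordered space, convexity can take the place of the smallness conditions in the Newton–Kantorovich theory. The iterates are then monotone and order bounded, and their convergence is deduced from a property of the cone (see [11], [15]). For Riccati equations this works from any stabilizing initial value, however far it is from the solution ([8], [3]).

The abstract form of this phenomenon is due to Damm and Hinrichsen [4, Theorem 4.2], whose theorem is the closest predecessor of the present work. They consider a continuous concave map $f$ with locally bounded, resolvent positive supergradients $T_x$, one of which is stable. They assume either that $f(\hat x)>0$ at some point, or that $f$ is Gâteaux-differentiable and $f(\hat x)\ge0$ at an interior point. The Newton iterates $x_k$ then converge to the largest solution of $f(x)=0$. Their rates of convergence are local and require Lipschitz continuous derivatives.

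The cone in [4] must be both solid and regular, which is a severe restriction in infinite dimensions. There the usual cones of $L^p$ with $p<\infty$ and of the trace class are not solid. Those of $C(K)$, $\ell^\infty$ and the bounded self-adjoint operators are not regular, and that of $C_0(\mathbb R)$ has neither property. All these cones are normal. For closed normal cones we prove the following, given a stabilizing initial value and a solution of $f(x)\geq0$ (Assumption 4.1).

1. If the cone is regular, the iteration converges to the largest solution without solidity, differentiability, local boundedness or an interior point. A singular Newton equation is solved by its least positive solution.
2. If the $T_x$ are locally bounded and the $T_{x_k}$ are stable, the iteration converges in norm *if and only if* the inequality $f(x)\ge0$ is well-posed and $\sum 1/(L_k\log L_k)=\infty$, where $L_k=\max\{2,\|T_{x_k}\|\}$.
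3. If the cone is reproducing, the $T_x$ are locally bounded and a strict feasibility condition holds, then a stabilizing solution $x_+$ exists. If also $\kappa=\max\{1,\|T_{x_+}^{-1}\|\sup_{k\ge1}\|T_{x_k}\|\}$ is finite, then $O(\kappa\log 2\kappa)$ steps suffice for each binary digit. The implied constant depends only on the normality constant, and order $\kappa$ steps can be necessary.

These results contain the theorem of [4], and they add global error estimates in its original setting.

Several special cases have been studied by other means. Linear convergence in singular cases is known for particular finite-dimensional equations ([7], [5]), and maximal solutions of certain infinite systems of Riccati equations are constructed in [2]. If $T_x+\lambda I$ is positive for a fixed $\lambda$, Newton's method can be compared with the iteration $x\mapsto x+f(x)/\lambda$. This is the familiar comparison of policy iteration, which is a Newton method [12], with value iteration; see also [5]. It is unavailable for Lyapunov operators, which in general remain non-positive after every such shift. Our main new tool is an approximate substitute, valid for every bounded resolvent positive operator, which we apply to averages of the iterates.

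Section 2 contains the linear results, with proofs deferred to an Appendix. Section 3 treats concavity and well-posedness. In Section 4 we prove the main theorems and examine their sharpness. Section 5 applies them to rational Riccati equations in $C^*$-algebras.

## 2 Resolvent positive operators and normal cones

Throughout, $X\neq\{0\}$ is a real Banach space ordered by a closed convex cone $C$, with dual cone $C^*$. We assume that $C$ is *normal*, that is, for some $b\ge1$,
$$0\le x\le y\ \Longrightarrow\ \|x\|\le b\|y\|.$$
The cone is *reproducing* if $C-C=X$, and *solid* if $\operatorname{int}C\ne\emptyset$. We write $x>0$ for $x\in\operatorname{int}C$. The cone is *regular* if every monotone, order bounded sequence converges in norm. Solid cones are reproducing, and closed regular cones are automatically normal [10, Theorem 5.1].

One-sided errors are measured by the canonical half-norm [1]
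$$p(x)=\inf\{\|z\| : z\ge x\}.$$
It is sublinear and monotone, satisfies $p(x)\le\|x\|$, and vanishes exactly on $-C$. Moreover $\|x\|\le b\,p(x)$ for $x\in C$.

All linear operators are bounded. An operator $P$ is *positive* if $PC\subset C$, and then $p(Px)\le\|P\|p(x)$. An operator $T$ is *resolvent positive* if $(\alpha I-T)^{-1}$ is positive for all large $\alpha$. By Euler's formula for the exponential and by the Laplace transform, this is equivalent to positivity of $e^{tT}$ for all $t\ge0$. We call $T$ *stable* if its spectrum lies in the open left half plane. If $T$ is stable and resolvent positive, then $-T^{-1}=\int_0^\infty e^{tT}dt$ is positive.

The first lemma belongs to abstract Lyapunov theory (compare [9], [6]). We claim no novelty for it, but include a proof.

**Lemma 2.1** *Let $T$ be resolvent positive, and for $r\in C$ put $U(r)=\{u\in C: -Tu\ge r\}$.*

*(i) If $T$ is stable, or if $C$ is regular and $U(r)\ne\emptyset$, then $U(r)$ has a least element $h$, and $-Th=r$.*

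*(ii) If $C$ is reproducing and $U(r)\neq\emptyset$ for all $r\in C$, then $T$ is stable.*

For solid cones we shall use a known consequence of the Krein–Rutman theorem.

**Theorem 2.2** ([4, Theorem 2.6]) *If $C$ is normal and solid and $T$ is resolvent positive, then $T^*v=\beta v$ for some $v\in C^*\setminus\{0\}$, where $\beta=\max\operatorname{Re}\sigma(T)$.*

If $T+\lambda I$ is positive, then $-Th\le\lambda h$ for all $h\in C$. The next theorem replaces this inequality when no such $\lambda$ exists.

**Theorem 2.3** *Let $T$ be resolvent positive, and let $L>0$ satisfy $\|T\|\le L$. Suppose that $h\in C$ and $-Th\in C$. Then for every integer $N\ge1$ there is a $z\in X$ with*
$$-Th\le 3LN\,h+z,\qquad \|z\|\le 2^{-N}L\|h\|.$$

## 3 Concave maps and well-posedness

Let $D_+\subset D\subset X$ and $f:D\to X$. The following notion is taken from [4].

**Definition 3.1** *The map $f$ is $D_+$-concave on $D$, with given linear operators $T_x$, if*
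$$f(y)\le f(x)+T_x(y-x)\qquad\text{for all } x\in D,\ y\in D_+. \tag{1}$$

Put $\Sigma=\{y\in D_+: f(y)\ge0\}$. A zero $x$ of $f$ is *stabilizing* if $T_x$ is stable. The number $p(-f(y))$ is the distance from $f(y)$ to $C$, so it measures how far $y$ is from satisfying $f(y)\ge 0$.

**Definition 3.2** *The inequality $f\ge0$ is well-posed if there is an $x_+\in\Sigma$ such that*
$$\omega(\varepsilon):=\sup\{p(y-x_+) : y\in D_+,\ p(-f(y))\le\varepsilon\}\longrightarrow0\qquad(\varepsilon\downarrow0).$$

The function $\omega$ is nondecreasing, with values in $[0,\infty]$. Well-posedness implies $\omega(0)=0$, so $x_+$ is then the largest element of $\Sigma$.

**Lemma 3.3** *Let $f$ be $D_+$-concave on $D$.*

*(i) If $y=\sum\alpha_jy_j\in D$ is a convex combination of points $y_j\in D_+$, then $f(y)\ge\sum\alpha_jf(y_j)$.*

*(ii) Let $x\in D$, let $T_x$ be stable and resolvent positive, and put $x'=x-T_x^{-1}f(x)$. Then for all $y\in D_+$,*
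$$y-x\le -T_x^{-1}\big(f(x)-f(y)\big),\qquad p(y-x')\le\|T_x^{-1}\|\,p(-f(y)). \tag{2}$$
*In particular, if $x_+\in D_+$ is a stabilizing zero, then $f\ge0$ is well-posed, with $\omega(\varepsilon)\le\|T_{x_+}^{-1}\|\varepsilon$.*

**Proof:** (i) Average the inequalities $f(y_j)\le f(y)+T_y(y_j-y)$.

(ii) Applying the positive operator $-T_x^{-1}$ to (1) gives the first inequality. It can be written as $y-x'\le(-T_x^{-1})(-f(y))$, which gives the second. If $f(x)=0$, then $x'=x$. $\square$

## 4 Normal cones and Newton's method

Let $f:D\to X$ be continuous. For ease of comparison, the labels (H1)–(H8) are those of [4].

**Assumption 4.1**

- (H0) $\Sigma\ne\emptyset$.
- (H1) $D_++C=D_+$.
- (H2) $f$ is $D_+$-concave on $D$.
- (H3) Every $T_x$, $x\in D$, is resolvent positive.
- (H5) A point $x_0\in D$ is given for which $T_{x_0}$ is stable.

The following conditions are used only where they are named.

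- (H4) The map $x\mapsto\|T_x\|$ is locally bounded on $D_+$.
- (H6) $\Sigma$ contains a point $\hat x\in\operatorname{int}D_+$.
- (H7) $f$ is Gâteaux-differentiable on $\operatorname{int}D_+$.
- (H8) $C$ is solid, and $f(\hat x)>0$ for some $\hat x\in D_+$.
- (H9) $C$ is reproducing, and for every $r\in C$ there are $y\in D_+$ and $t>0$ with $f(y)\ge tr$.

Condition (H9) is our strict feasibility condition. It is of the type introduced by Robinson [13], and for solid cones it is equivalent to (H8).

We write $T_k=T_{x_k}$ and define the *Newton sequence* by
$$x_{k+1}=x_k-h_k,\qquad T_kh_k=f(x_k). \tag{3}$$
The first step is determined by (H5). For $k\ge1$ we require in addition that $h_k$ be the least element of $\{u\in C: T_ku\le f(x_k)\}$. The sequence *exists* if every step is possible. We shall see that $f(x_k)\le0$ for $k\geq1$. Hence, whenever $T_k$ is stable, (3) is the ordinary Newton step.

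Allowing singular steps in this way is a continuous analogue of the Neumann series step of Esparza, Kiefer and Luttenberger [5, Section 4.1].

**Theorem 4.2** *Let $C$ be closed and normal, and let Assumption 4.1 hold.*

*(i) The Newton sequence exists in each of the following cases:*

- *(a) $C$ is regular;*
- *(b) $C$ is solid, and (H6) and (H7) hold;*
- *(c) (H9) holds.*

*In cases (b) and (c), all $T_k$ are stable.*

*Whenever the Newton sequence exists, it has the following properties.*

*(ii) For $k\ge1$ and $y\in\Sigma$ we have $x_k\in D_+$, $y\le x_{k+1}\le x_k$ and $f(x_k)\le0$. If $(x_k)$ converges in norm, as it always does for regular $C$, then its limit is a zero of $f$ and the largest element of $\Sigma$.*

*(iii) Put $L_k=\max\{2,\|T_k\|\}$. The sequence converges in norm if*
$$\text{(W)}\quad f\ge0\text{ is well-posed}\qquad\text{and}\qquad\text{(G)}\quad\sum_{k\ge1}\frac1{L_k\log L_k}=\infty .$$
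*If (H4) holds and all $T_k$ are stable, then (W) and (G) are also necessary.*

*(iv) If (W) holds and $L>0$ satisfies $\|T_k\|\le L$ for all $k\ge1$, then for all $k,n\ge1$,*
$$p(x_{k+n}-x_+)\le\omega\big(\gamma_nL\,p(x_k-x_+)\big),\qquad \gamma_n:=\frac{4+3\log_2(bn)}{n}. \tag{4}$$

**Proof:** The monotonicity argument and the treatment of case (b) follow [4]. Let
$$\Omega=\{x\in D_+: f(x)\le0\text{ and }x\ge y\text{ for all }y\in\Sigma\}.$$
The upper bounds of $\Sigma$ form a closed set, which lies in $D_+$ by (H0) and (H1). Since $f$ is continuous, $\Omega$ is closed. By (1),
$$x-y\in C\quad\text{and}\quad -T_x(x-y)\ge f(y)-f(x)\qquad(x\in\Omega,\ y\in\Sigma). \tag{5}$$
Whenever the step from $x_k$ to $x_{k+1}$ is possible, (1) and (3) give
$$f(y)\le T_k(y-x_{k+1})\qquad(y\in D_+). \tag{6}$$

*Proof of (ii).* Apply $-T_0^{-1}$ to (6) with $k=0$ and $y\in\Sigma$. This shows that $x_1$ is an upper bound of $\Sigma$. Thus $x_1\in D_+$, and (6) with $y=x_1$ gives $x_1\in\Omega$.

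Suppose that $k\ge1$, $x_k\in\Omega$ and $h_k$ exists. For $y\in\Sigma$, (5) and the minimality of $h_k$ give $0\le h_k\le x_k-y$. Hence $y\le x_{k+1}\le x_k$, and (6) with $y=x_{k+1}$ gives $x_{k+1}\in\Omega$. So the iterates decrease and remain in $\Omega$ as long as they are defined.

If $x_k\to x_*$, then $x_*\in\Omega$ and $h_k\to0$. Since $x_k+h_k\in D_+$, we have
$$f(x_k+h_k)\le f(x_k)+T_kh_k=2f(x_k).$$
In the limit $f(x_*)\le2f(x_*)$, that is, $f(x_*)\ge0$. Thus $x_*\in\Omega\cap\Sigma$, which proves (ii).

*Proof of (i).* Suppose that $x_1,\dots,x_k$ have been constructed, so that $x_k\in\Omega$. In case (a), $h_k$ exists by (5) and Lemma 2.1(i), with $r=-f(x_k)$. In the other two cases it suffices to show that $T_k$ is stable.

In case (c), let $x\in\Omega$ and $r\in C$, and choose $y$ and $t$ as in (H9). Then $y\in\Sigma$, and (5) gives
$$-T_x\big(t^{-1}(x-y)\big)\ge r. \tag{7}$$
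By Lemma 2.1(ii), $T_x$ is stable for *every* $x\in\Omega$.

In case (b), assume that $T_{k-1}$ is stable and $T_k$ is not. By Theorem 2.2, $T_k^*v=\beta v$ with $\beta\ge0$ and $v\in C^*\setminus\{0\}$. By (5),
$$0\le\langle-f(x_k),v\rangle\le-\beta\langle x_k-\hat x,v\rangle\le0 .$$
By (6) and (1), the affine functions $y\mapsto\langle T_{k-1}(y-x_k),v\rangle$ and $y\mapsto\langle T_k(y-x_k),v\rangle$ therefore both majorize $\langle f(\cdot),v\rangle$ on $D_+$ and agree with it at $x_k$. Now $x_k\in\hat x+C\subset\operatorname{int}D_+$, so by (H7) they have the same directional derivatives at $x_k$. Hence $T_{k-1}^*v=T_k^*v=\beta v$, contrary to the stability of $T_{k-1}$.

*An estimate for averages.* This step uses neither (W) nor (G). Let $1\le k\le m$. For $k\le j\le m$ choose positive numbers $\lambda_j\ge\|T_j\|$ and integers $N_j\ge1$, and set
$$w_j=\frac1{3\lambda_jN_j},\qquad w=\sum_{j=k}^mw_j,\qquad y=\frac1w\sum_{j=k}^mw_jx_j .$$
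Then $y\ge x_m$, so $y\in D_+$. Both $h_j$ and $-T_jh_j=-f(x_j)$ lie in $C$. By Theorem 2.3,
$$-w_jf(x_j)\le h_j+w_jz_j,\qquad\|z_j\|\le2^{-N_j}\lambda_j\|h_j\|.$$
The $h_j$ add up to $x_k-x_{m+1}$. In particular $\|h_j\|\le b\,p(x_k-x_{m+1})$, and Lemma 3.3(i) gives
$$-f(y)\le\frac{x_k-x_{m+1}}w+\frac1w\sum_{j=k}^m w_jz_j.$$
Consequently
$$p(-f(y))\le\Big(\frac1w+b\max_{j}2^{-N_j}\lambda_j\Big)\,p(x_k-x_{m+1}). \tag{8}$$

If $\|T_j\|\le L$ for all $j\ge1$, take $m=k+n-1$, $\lambda_j=L$ and $N_j=N=\lfloor\log_2(bn)\rfloor+1$. The bracket in (8) is then at most $(3N+1)L/n\le\gamma_nL$. So for all $k,n\geq1$ there is a $y\in D_+$ with
$$y\ge x_{k+n},\qquad p(-f(y))\le\gamma_nL\,p(x_k-x_{k+n}). \tag{9}$$

*Proof of (iv).* For the point $y$ in (9) we have $p(x_{k+n}-x_+)\le p(y-x_+)$. By (ii), $p(x_k-x_{k+n})\le p(x_k-x_+)$. Now (4) follows from the definition of $\omega$.

*Proof of (iii).* Assume (W) and (G), and fix an integer $N\ge1$. In (8) take $k=1$, $\lambda_j=L_j$ and $N_j=N+\lceil\log_2L_j\rceil$. Then $2^{-N_j}\lambda_j\le2^{-N}$. Since $N_j\le(N+2)\log_2L_j$, condition (G) implies $w\to\infty$ as $m\to\infty$. For all large $m$ we obtain
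$$\|x_m-x_+\|\le b\,p(y-x_+)\le b\,\omega\big(2^{1-N}b\,p(x_1-x_+)\big).$$
As $N$ is arbitrary, $x_m\to x_+$.

Conversely, let $x_k\to x_+$. By (ii), $x_+\in\Sigma$. Under (H4) the $T_k$ are bounded, which gives (G). If they are stable, (2) gives
$$\omega(\varepsilon)\le\|x_{k+1}-x_+\|+\|T_k^{-1}\|\,\varepsilon\qquad\text{for every }k.$$
Letting first $\varepsilon\downarrow0$ and then $k\to\infty$ proves (W). $\square$

Under strict feasibility, a stabilizing solution exists even when the Newton sequence fails to converge.

**Theorem 4.3** *Let $C$ be closed and normal, and let Assumption 4.1, (H4) and (H9) hold.*

*(i) The set $\Sigma$ has a largest element $x_+$, which is a stabilizing zero of $f$.*

*(ii) The Newton sequence converges in norm to $x_+$ if and only if (G) holds, and this is the case if and only if $L:=\sup_{k\ge1}\|T_k\|<\infty$.*

*(iii) If $L<\infty$, put $\kappa=\max\{1,L\|T_{x_+}^{-1}\|\}$ and $n=\lceil50\,\kappa\log_2(2b\kappa)\rceil$. Then for all $k\ge1$,*
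$$p(x_{k+n}-x_+)\le\tfrac12\,p(x_k-x_+),\qquad \|x_k-x_+\|\le b\,2^{-\lfloor(k-1)/n\rfloor}\|x_1-x_+\|. \tag{10}$$

**Proof:** (i) We use continuation in the closed set $\Omega_1=\{x\in\Omega:x\le x_1\}$. We have seen that $T_x$ is stable for $x\in\Omega_1$. For $r\in C$, with $y$ and $t$ from (H9), inequality (7) gives
$$0\le-T_x^{-1}r\le t^{-1}(x_1-y)\qquad(x\in\Omega_1).$$
Since $C$ is normal and reproducing, the uniform boundedness principle yields
$$K:=\sup_{x\in\Omega_1}\|T_x^{-1}\|<\infty.$$
Let $x,\tilde x\in\Omega_1$ with $f(\tilde x)\le f(x)$. The first inequality in (2), used at both points, gives $0\le\tilde x-x\le-T_x^{-1}(f(x)-f(\tilde x))$. Hence
$$\|\tilde x-x\|\le bK\|f(x)-f(\tilde x)\|. \tag{11}$$

Now put $r=-f(x_1)\in C$ and
$$\Theta=\{t\in[0,1]: f(z)=-tr\text{ for some }z\in\Omega_1\}.$$
This set contains $1$. It is closed, because by (11) the points $z$ belonging to a convergent sequence in $\Theta$ form a Cauchy sequence. Let $t_*=\min\Theta$, and choose $z_0\in\Omega_1$ with $f(z_0)=-t_*r$.

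Suppose that $t_*>0$. For $0\le t<t_*$ consider $g=f+tr\ge f$. This map satisfies Assumption 4.1 and (H9), with the same operators $T_x$ and the initial value $z_0$. Let $(z_j)$ be its Newton sequence. We have $z_1\le z_0$ because $g(z_0)\le0$. By Theorem 4.2(ii), the $z_j$ decrease, are upper bounds of $\Sigma$, and satisfy $f(z_j)\le g(z_j)\le0$. Thus they lie in $\Omega_1$, and (2) applied to $g$ gives
$$p(y-z_j)\le K\,p(-g(y))\qquad(y\in D_+,\ j\ge1). \tag{12}$$
Taking $y=z_0$, we get $\|z_0-z_j\|\le bK(t_*-t)\|r\|$ for all $j$. By (H4) at $z_0$, we can therefore fix $t<t_*$ such that all $\|T_{z_j}\|$ are bounded by some $L'>0$.

The numbers $d_k=\sup_{j\ge1}p(z_k-z_j)$ are finite and nonincreasing. Choose $\nu$ with $K\gamma_\nu L'\le\frac12$. For $k\geq 1$, estimate (9) applied to $g$ provides a $y\ge z_{k+\nu}$ with $p(-g(y))\le\gamma_\nu L'd_k$. By (12),
$$d_{k+\nu}\le\sup_{j\ge1}p(y-z_j)\le\tfrac12d_k .$$
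Since $\|z_k-z_j\|\le b\,d_k$ for $j\ge k$, the sequence $(z_j)$ converges. Its limit lies in $\Omega_1$ and is a zero of $g$ by Theorem 4.2(ii). So $t\in\Theta$, contrary to the choice of $t_*$.

Hence $t_*=0$. The point $x_+=z_0$ is a zero of $f$ in $\Omega$, so it is stabilizing and is the largest element of $\Sigma$.

(ii) By (i) and Lemma 3.3(ii), condition (W) holds with $\omega(\varepsilon)\le\|T_{x_+}^{-1}\|\varepsilon$. Thus (G) implies convergence. Convergence implies $L<\infty$ by (H4), and $L<\infty$ implies (G).

(iii) By (4), $p(x_{k+n}-x_+)\le\kappa\gamma_n\,p(x_k-x_+)$. Put $\mu=\log_2(2b\kappa)\ge1$. From $n\le64\kappa\mu$ we get $\log_2(bn)\le5+2\mu$. Therefore
$$\kappa\gamma_n\le\frac{19+6\mu}{50\mu}\le\frac12 .$$
This proves the first inequality in (10). The second follows by iteration and normality. $\square$

For smooth maps, (H9) is also necessary.

**Corollary 4.4** *Let $C$ be normal and reproducing, and let Assumption 4.1 hold. Suppose that $D_+$ is open and $f$ is continuously Fréchet-differentiable on $D_+$. Then $f$ has a stabilizing zero in $D_+$ if and only if (H9) holds.*

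**Proof:** Taking $y=x\pm th$ in (1) and letting $t\downarrow0$ shows that $T_x=f'(x)$ on $D_+$. Hence (H4) holds, and Theorem 4.3 gives sufficiency. Conversely, by the inverse function theorem at a stabilizing zero, $f(D_+)$ contains a neighbourhood of $0$. This implies (H9). $\square$

On solid cones, well-posedness can be expressed by a single family of perturbed equations. Fix $e\in C$ such that the closed unit ball around $e$ lies in $C$.

**Corollary 4.5** *Let $C$ be normal and solid, let (H1)–(H7) hold, and suppose that $\|T_k\|\le L$ for all $k\ge1$. For each $\varepsilon>0$ the equation $f(x)+\varepsilon e=0$ has a stabilizing solution $x(\varepsilon)\in D_+$, and*
$$\hat x\le x_{n+1}\le x(\varepsilon)\qquad\text{whenever }\ \varepsilon\ge\gamma_nL\|x_1-\hat x\|. \tag{13}$$
*The Newton sequence converges in norm if and only if $x(\varepsilon)$ converges in norm as $\varepsilon\downarrow0$.*

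**Proof:** The map $f+\varepsilon e$ satisfies (H8). Theorem 4.3 provides $x(\varepsilon)$ as the largest solution of $f(y)+\varepsilon e\ge0$ in $D_+$. Since $z\le p(z)e$ for all $z\in X$, every $y\in D_+$ with $p(-f(y))\le\varepsilon$ satisfies $y\le x(\varepsilon)$. Now (13) follows from (9) with $k=1$.

If $x(\varepsilon)\to x_+$, then $x_+\in\hat x+C\subset D_+$, $f(x_+)=0$ and $\omega(\varepsilon)\le\|x(\varepsilon)-x_+\|$. So (W) holds. Conversely, under (W) we have $x(\varepsilon)\ge x_+$ and $\|x(\varepsilon)-x_+\|\le b\,\omega(\varepsilon\|e\|)\to0$. It remains to apply Theorem 4.2(i) and (iii). $\square$

**Remark 4.6** (i) The two alternatives of [4, Theorem 4.2] are obtained from Theorem 4.2(i), (ii) by combining case (a) with case (b) or with case (c). In that setting (H4) makes the $T_k$ bounded, and (W) holds by part (iii). So (4) always applies there, and (10) applies under (H8).

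(ii) The $T_k$ are also bounded whenever $T_x$ is bounded on order intervals in $D_+$.

(iii) If $T_j+\lambda_jI$ is positive with $\lambda_j>0$, then $-f(x_j)\le\lambda_jh_j$. In the averaging argument we can then take $w_j=1/\lambda_j$ and $z_j=0$. Thus $\sum1/\lambda_j=\infty$ can replace (G), and for $\lambda_j=L$ the factor $\gamma_n$ becomes $1/n$. We do not know whether the logarithms are needed in general.

(iv) Outside cases (a)–(c) we make no claim that the Newton sequence exists.

The following examples show that the rate (10) is nearly optimal and that neither (G) nor (W) can be omitted. In all three, $D=D_+=X$ is a space of sequences $(x(i))_{i\ge0}$ with the supremum norm and the coordinatewise order. The cone is solid and $b=1$. We write $\mathbf 1$ for the constant sequence, $\mathbf 1_{>k}$ for the indicator of $\{i:i>k\}$, and $t^+=\max\{t,0\}$.

**Example 4.7** Let $X=\ell^\infty$, $M\ge4$ and $s_k=(1-2/M)^k$. Let $f(x)(i)$ be the least of the numbers
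$$-x(i)\qquad\text{and}\qquad (M-1)x(m)-Mx(i)+Ms_{m+1},\quad 0\le m\le i-2 .$$
Let the $i$-th row of $T_x$ be the linear part of a minimizing term. Then $f$ is Lipschitz continuous and satisfies (1). Moreover $\|T_x\|\le2M$, $T_x+MI$ is positive and $T_x\mathbf 1=-\mathbf 1$. By Lemma 2.1(ii), every $T_x$ is stable. Since $f(-\mathbf 1)=\mathbf 1$, Theorem 4.3 applies, with $x_+=0$, $T_{x_+}=-I$ and $\kappa\le2M$.

At $x=s_k\mathbf 1_{>k}$ the unique minimizing term is $-x(i)$ for $i\le k+1$. For $i\ge k+2$ it is the term with $m=k$, whose value is $-2s_k$. The next iterate makes these terms vanish, so it equals $s_{k+1}\mathbf 1_{>k+1}$. Starting from $x_0=\mathbf 1_{>0}$ we obtain $\kappa=2M-1$ and
$$\|x_k-x_+\|=(1-2/M)^k .$$
Every halving of the error thus takes at least $M/4\ge\kappa/8$ steps. Truncation to $\mathbb R^d$ preserves the errors for $k\le d-2$. Hence this lower bound also applies to any dimension-free estimate in the setting of [4].

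**Example 4.8** Let $X=c$, the space of convergent sequences. Choose $s_0>s_1>\cdots$ with limit $s_\infty>0$, and put
$$\Delta_m=s_m-s_{m+1},\qquad\psi_m(t)=s_{m+1}\Big(\frac{(t-s_{m+1})^+}{\Delta_m}\Big)^2,$$
$$f(x)(i)=-x(i)-\sum_{m=0}^{i-2}\psi_m\big(x(i)-x(m)\big).$$
Each $x\in c$ has a neighbourhood on which all terms with $m$ beyond a fixed index vanish, since their arguments are less than $s_\infty$. So $f:c\to c$ is concave and continuously differentiable. Its derivative $T_x$ becomes positive after a scalar shift and satisfies $T_x\mathbf 1=-\mathbf 1$. Since also $f(-\mathbf 1)=\mathbf 1$, all of (H1)–(H8) hold, and $x_+=0$.

At $x_k=s_k\mathbf 1_{>k}$, the only summand contributing to $f$ or its derivative is the one with $m=k$. Equation (3) gives $h_k(i)=x_k(i)$ for $i\le k+1$, and
$$(1+2s_{k+1}/\Delta_k)\,h_k(i)=s_k+s_{k+1}\qquad(i\ge k+2),$$
that is, $h_k(i)=\Delta_k$. So $x_k=s_k\mathbf 1_{>k}$ is the Newton sequence. It does not converge, since $\|h_k\|=s_k>s_\infty$.

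Here $\|T_k\|=1+4s_{k+1}/\Delta_k$, and $(\Delta_k)$ can be any positive summable sequence. Growth of order $k\log^2k$ can therefore destroy convergence, whereas growth of order $k$ satisfies (G). In particular, one cannot simply replace "regular" by "normal" in the theorem of [4].

**Example 4.9** On $X=c$ let $f(x)(0)=-x(0)$ and
$$f(x)(i)=1-\big((1-x(i-1))^+\big)^2-x(i)\qquad(i\ge1).$$
Then (H1)–(H7) hold with $T_x=f'(x)$, $\hat x=0$ and $x_0=\mathbf 1$, for which $T_{x_0}=-I$. Let $\delta_k$ be the $k$-th unit vector. At $x=\mathbf 1_{>k-1}$ we have $f(x)=-\delta_k=T_x\delta_k$. Hence $x_k=\mathbf 1_{>k-1}$, with $\|T_k\|\le3$ and $\|f(x_k)\|=1$ for all $k$. Thus (G) holds and (W) fails. The example also shows why (9) concerns averages: the residuals of the iterates themselves need not tend to zero.

## 5 Application to Riccati equations in $C^*$-algebras

Let $\mathcal A$ be a unital $C^*$-algebra and $X$ its self-adjoint part. The positive cone is solid and normal, with $b=1$ and $e=1$. It is regular only if $\mathcal A$ is finite-dimensional.

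### 5.1 Rational Riccati equations

Let $A,B\in\mathcal A$, let $M\in M_2(\mathcal A)$ be self-adjoint, and let $\Pi:\mathcal A\to M_2(\mathcal A)$ be a positive linear map. Put
$$\Lambda(x)=\begin{bmatrix}P(x)&S(x)\\S(x)^*&Q(x)\end{bmatrix}=\begin{bmatrix}A^*x+xA&xB\\B^*x&0\end{bmatrix}+\Pi(x)+M,$$
$$\mathcal R(x)=P(x)-S(x)Q(x)^{-1}S(x)^* .$$
Let $D=\{x\in X:Q(x)\text{ is invertible}\}$ and $D_+=\{x\in X:Q(x)>0\}$. For matrices, this is the Riccati operator of stochastic control studied in [3], [4]. With $F_x=-Q(x)^{-1}S(x)^*$ and $V_x=\begin{bmatrix}1\\F_x\end{bmatrix}$, define
$$T_xh=(A+BF_x)^*h+h(A+BF_x)+V_x^*\Pi(h)V_x .$$

**Corollary 5.1** *Suppose that $T_{x_0}$ is stable for some $x_0\in D$, and that $\mathcal R(\hat x)\ge0$ for some $\hat x\in D_+$.*

*(i) The Newton sequence exists, the $T_k$ are stable and uniformly bounded, and (13) holds. The sequence converges in norm if and only if the stabilizing solutions of $\mathcal R(x)+\varepsilon1=0$ in $D_+$ converge in norm as $\varepsilon\downarrow0$.*

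*(ii) A stabilizing zero of $\mathcal R$ exists in $D_+$ if and only if $\mathcal R(y)>0$ for some $y\in D_+$. In that case the Newton sequence converges to it at the rate (10), with $b=1$.*

**Proof:** The set $D_+$ is open, and it satisfies (H1) because $Q$ is monotone. Completing the square gives, for $x\in D$ and $y\in D_+$,
$$\mathcal R(x)+T_x(y-x)=V_x^*\Lambda(y)V_x=\mathcal R(y)+(F_x-F_y)^*Q(y)(F_x-F_y)\ge\mathcal R(y).$$
This is (H2).

For $G\in\mathcal A$, the operator $h\mapsto G^*h+hG$ generates the positive semigroup $h\mapsto e^{tG^*}he^{tG}$. The remaining part of $T_x$ is positive, so the Lie product formula gives (H3).

The map $\mathcal R$ is smooth and $T_x$ depends continuously on $x$, which gives (H4) and (H7). For $\hat x\le x\le x_1$ we have $\|Q(x)^{-1}\|\le\|Q(\hat x)^{-1}\|$. Hence $T_x$ is bounded on this order interval. The assertions now follow from Theorems 4.2 and 4.3 and Corollaries 4.4 and 4.5. $\square$

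No weak closedness of $\mathcal A$ and no weak\* continuity of $\Pi$ is required.

### 5.2 Square roots

A simple singular case is $\mathcal R(x)=q-x^2$, where $q\ge0$ need not be invertible. Every $x_0>0$ is an admissible initial value, whether or not it commutes with $q$. Here $\hat x=q^{1/2}$ and $x(\varepsilon)=(q+\varepsilon1)^{1/2}$, and we may take $L=2\|x_1\|$. With $\varepsilon=2\gamma_n\|x_1\|^2$, inequality (13) gives
$$\|x_{n+1}-q^{1/2}\|\le\sqrt\varepsilon=\|x_1\|\sqrt{\frac{8+6\log_2n}{n}}$$
in every unital $C^*$-algebra.

## A Appendix

**Proof of Lemma 2.1:** Put $J(t)=\int_0^te^{sT}ds$. For $u\in U(r)$,
$$0\le J(t)r\le-J(t)Tu=u-e^{tT}u\le u. \tag{14}$$

(i) If $T$ is stable, take $h=-T^{-1}r$ and use the positivity of $-T^{-1}$.

If $C$ is regular and $U(r)\ne\emptyset$, the increasing family $J(t)r$ converges along the integers to some $h\in C$. By monotonicity and normality it converges to $h$ as $t\to\infty$. By (14), $h\le u$ for all $u\in U(r)$. Furthermore
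$$e^{tT}r=r+TJ(t)r\longrightarrow r+Th.$$
This limit is zero, since $\int_t^{t+1}e^{sT}r\,ds=J(t+1)r-J(t)r\to0$.

(ii) By (14), normality and the uniform boundedness principle, $K_0=\sup_{t\geq 0}\|J(t)\|<\infty$. Fix $\tau>0$ so small that $J(\tau)$ is invertible. For $r\in C$ and $t\ge0$,
$$0\le t\,e^{tT}J(\tau)r\le\int_t^{t+\tau}s\,e^{sT}r\,ds\le\int_0^{t+\tau}\!\!\int_0^{t+\tau}e^{(s+s')T}r\,ds\,ds'=J(t+\tau)^2r .$$
Thus $\|te^{tT}J(\tau)r\|\le bK_0^2\|r\|$. A second use of uniform boundedness gives $\|e^{tT}\|=O(1/t)$. By the spectral mapping theorem, $T$ is stable. $\square$

**Proof of Theorem 2.3:** Put $r=-Th$, $a=3L$ and $W=-T(aI-T)^{-1}$. Then
$$\|W\|\le\frac{L}{a-L}=\frac12,\qquad I-W=a(aI-T)^{-1}.$$
For integers $i\ge0$ we have
$$\int_0^\infty ae^{-at}\frac{(at)^i}{i!}\,e^{tT}dt=(I-W)^{i+1}.$$
Let $\varphi_m(s)=\sum_{i=0}^m\binom mi\frac{(-s)^i}{i!}$ be the Laguerre polynomials. By the binomial theorem,
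$$\int_0^\infty ae^{-at}\varphi_m(at)\,e^{tT}dt=(I-W)W^m .$$
Summing over $m=0,\dots,N-1$ gives
$$r-W^Nr=\int_0^\infty ae^{-at}\sum_{m=0}^{N-1}\varphi_m(at)\;e^{tT}r\,dt .$$
We now use the classical bound $|\varphi_m(s)|\le e^{s/2}$ for $s\ge0$ [14, (7.21.3)]. Since $e^{tT}r\in C$ and $a/2>\|T\|$, it yields
$$r-W^Nr\le aN\int_0^\infty e^{-at/2}e^{tT}r\,dt=aN\big(\tfrac a2I-T\big)^{-1}r .$$
The resolvent on the right is positive and $h\in C$, so
$$\big(\tfrac a2I-T\big)^{-1}r=h-\tfrac a2\big(\tfrac a2I-T\big)^{-1}h\le h .$$
Hence $r\le3LNh+z$ with $z=W^Nr$, and $\|z\|\le2^{-N}L\|h\|$. $\square$
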